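# A Short Proof and a Correction of the Equilibrium Guarantee for Temporal-Induced Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-Induced Self-Play (TISP) solves a stochastic Bayesian game backward in time on a finite sample of beliefs. Its main theorem asserts that, in the zero-sum case, the output is an $\epsilon$-perfect Bayesian equilibrium with $\epsilon=L(dU+cT^{-1/2})$. We prove by one short induction that, at every history, the continuation profile returned by the TISP oracle satisfies the equilibrium inequalities with this $\epsilon$. We also show that the theorem is false when read as a statement about the single profile that queries the trained policy afresh in each round. Adding trembles gives a single profile with a perfect Bayesian guarantee, at a slower rate.

## 1 Introduction

A strategy for a dynamic game should remain good after unexpected play. Chen, Zhou, Wu and Fang [2021] designed TISP for this purpose. For a zero-sum game with $L$ rounds and one informed player, their main theorem claims an $\epsilon$-perfect Bayesian equilibrium ($\epsilon$-PBE) with
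$$\epsilon=L\,(dU+cT^{-1/2}).$$
Here $d$ is the resolution of the belief sample, $U$ bounds the range of total payoffs, $T$ is the number of learning iterations, and $c$ comes from the learner's regret bound. Their argument uses a conversion to extensive form, a lemma on perturbed priors, a lemma on mixtures of equilibria, a regret decomposition, a passage through coarse correlated equilibrium, and an outer induction.

We replace these steps with one induction. The idea is to compare each player's strategy with the vector of values, one per type, that training already stores. The uninformed player can hold *each type* to its stored value. The informed player can secure the *belief-weighted average* of these values. Both statements hold up to a small error per round, and subtracting them gives the bound.

The scope of the result needs care, because Chen et al. describe the output in two ways. In their appendix, a query at a history calls an oracle, which returns a complete profile for the rest of the game. For this output we prove the claimed inequalities at every history, with no loss in the bound (Theorem 4.2). In their main text, a query returns one move, and the next round makes a new query. The resulting profile need not even be an approximate Nash equilibrium (Proposition 5.1). **We therefore do not prove the theorem in its literal single-profile form, which is false.** Corollary 4.3 recovers a single-profile guarantee, including convergence to PBE, after a small change to the algorithm.

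## 2 Related Work

The closest earlier results are CFR-D [Burch et al., 2014, Theorem 2] and ReBeL [Brown et al., 2020, Theorem 3]. CFR-D bounds overall regret by the regret in a trunk plus errors at the individual information sets where subgames begin. ReBeL makes test-time play safe by following a randomly chosen iteration together with that iteration's beliefs. Our proof uses both ideas. It includes the error from sampled beliefs and needs no counterfactual regret decomposition.

Controlling the informed player through a vector of payoffs goes back to Blackwell [1956] and Aumann and Maschler [1995], and underlies the dual game of De Meyer [1996]. Our estimate for moving between nearby beliefs is the one Chen et al. use.

Burch et al. [2014] and Sokota et al. [2023] show that solving continuation games from beliefs alone can be unsafe. Our first counterexample exhibits this phenomenon in TISP. Trembles are due to Selten [1975], and Farina et al. [2017] combine them with regret minimization. Konicki et al. [2026] study PBE computation with a different algorithm, which works on the explicit game tree.

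The only outside results used in our proofs are Kuhn's theorem and Hoeffding's lemma. Both are stated below.

## 3 Preliminaries

### 3.1 One-Sided Stochastic Bayesian Game

The sets of states $\Omega$, types $\Lambda$ and actions $\mathcal A_1,\mathcal A_2$ are finite. Player 1 privately learns a type $\lambda\sim p^0$. In each round $l=0,\dots,L-1$, the players see the state $s$ and act simultaneously. Player 2 pays $u^\lambda(s,a_1,a_2)$ to player 1, and the next state is drawn from $P(\cdot\mid s,a_1,a_2)$. Actions are public. Payments are hidden and are discounted by $\gamma\in[0,1]$. A *history* is a sequence of states and action pairs whose transitions have positive probability. Put
$$U=L(\max u-\min u),$$
which is at most the constant $U$ of Chen et al.

Strategies may use private random draws. By Kuhn's theorem [1953], in a finite game with perfect recall each such strategy has a behavioral form that gives the same distribution of play against every opponent. This form plays the conditional law of the action given the player's information.

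Let $\Gamma_l(s,b)$ be the game that starts in round $l$ at state $s$ with type distribution $b$. Let $J^\lambda(\pi_1,\pi_2)$ be the expected payoff of type $\lambda$ in this game, and write $J=(J^\lambda)_{\lambda\in\Lambda}$. This vector depends on $l$ and $s$, which we suppress, but not on $b$. Its entries lie in
$$I_l=\Big(\sum_{0\le j<L-l}\gamma^j\Big)\,[\min u,\max u],$$
an interval of length at most $U$.

### 3.2 Equilibrium Concepts

**Definition 3.1 ($\epsilon$-NE).** A profile $\pi$ is an $\epsilon$-NE of $\Gamma_l(s,b)$ if neither player can gain more than $\epsilon$ in expectation by deviating.

The two maximal gains are nonnegative, and their sum is
$$\operatorname{gap}(\pi)=\max_{\pi_1'}\,b\cdot J(\pi_1',\pi_2)-\min_{\pi_2'}\,b\cdot J(\pi_1,\pi_2').\tag{1}$$

**Definition 3.2 ($\epsilon$-PBE).** A profile, with beliefs $b(h)$ that follow Bayes' rule wherever it applies, is an $\epsilon$-PBE if its continuation after every history $h^l$ is an $\epsilon$-NE of $\Gamma_l(s^l,b(h^l))$.

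Chen et al. leave the beliefs implicit in their definition. Our counterexamples use only histories reached with positive probability, so no convention about off-path beliefs affects them.

## 4 Temporal-Induced Self-Play

As in the appendix of Chen et al., expectations are exact and learning is modeled by a regret minimizer. Neural approximation, sampling noise and the extra belief-gradient term of their implementation are outside this model. Each type has its own value function, as in their main text. (Their appendix pseudocode averages the feedback over types, which would give all types the same learning signal.)

### 4.1 Belief-Space Approximation

Fix beliefs $b_1,\dots,b_K$ such that every belief is within $\ell_1$-distance $d$ of one of them. A belief $b$ is assigned a probability vector of weights $w(b)$. Following the appendix of Chen et al., we allow any *local* weights, meaning that $w_k(b)=0$ whenever $\|b-b_k\|_1>d$.

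Their main text instead uses the *global* weights
$$w_k(b)\propto 1/\max(\kappa,\|b-b_k\|^2)\tag{2}$$
with a small cutoff $\kappa\in(0,1]$. Section 5.1 shows that the claimed bound fails for these weights. Appendix B gives the bound that holds for them.

### 4.2 Backward Induction

Set $V_L=0$. For $l=L-1,\dots,0$, training performs one *run* of $T$ iterations for each state $s$ and sample $k$. We omit the indices $(l,s,k)$ from the iterates.

In iteration $t$, each type proposes a mixed action $x^t_\lambda$, and player 2 proposes a mixed action $y^t$. The belief after action $a_1$ is
$$\beta^t(a_1)_\lambda=\frac{b_{k,\lambda}\,x^t_\lambda(a_1)}{\sum_{\lambda'}b_{k,\lambda'}\,x^t_{\lambda'}(a_1)},\tag{3}$$
or the uniform belief if the denominator vanishes. Define
$$Q^t_\lambda(a_1,a_2)=u^\lambda(s,a_1,a_2)+\gamma\sum_{s'}P(s'\mid s,a_1,a_2)\,V^\lambda_{l+1}\big(s',\beta^t(a_1)\big),\tag{4}$$
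and extend it bilinearly to mixed actions. Writing $\mathbb E_t$ for the average over $t=1,\dots,T$, the stored values are
$$v_k^\lambda=\mathbb E_t\,Q^t_\lambda(x^t_\lambda,y^t),\qquad V_l(s,b)=\sum_k w_k(b)\,v_k.\tag{5}$$
Since $I_l=[\min u,\max u]+\gamma I_{l+1}$, all entries of $Q^t_\lambda$, $v_k$ and $V_l$ lie in $I_l$.

### 4.3 Policy Learning

The learner of type $\lambda$ receives the payoff vector $Q^t_\lambda(\cdot,y^t)$. The learner of player 2 receives $-\sum_\lambda b_{k,\lambda}Q^t_\lambda(x^t_\lambda,\cdot)$. We use only that each learner of player $i$ has average regret at most $r_i=c_iT^{-1/2}$. That is, for all types $\lambda$ and mixed actions $x,y$,
$$\mathbb E_t\,Q^t_\lambda(x,y^t)\le v^\lambda_k+r_1,\tag{6}$$
$$\mathbb E_t\sum_\lambda b_{k,\lambda}\,Q^t_\lambda(x^t_\lambda,y)\ge b_k\cdot v_k-r_2.\tag{7}$$
Set $c=c_1+c_2$.

*Regret matching* (TISP-CFR) plays in proportion to the positive parts of the cumulative regrets, and uniformly if none is positive. *Gradient ascent* (TISP-PG) plays $\operatorname{softmax}(\theta^t)$, where $\theta^1=0$ and $\theta^{t+1}=\theta^t+\eta f^t$ for the received vector $f^t$. We take $\eta=T^{-1/2}$.

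**Lemma 4.1.** *Inequalities (6) and (7) hold with $c_i=U\sqrt{|\mathcal A_i|}$ for regret matching, and with $c_i=\ln|\mathcal A_i|+U^2/8$ for gradient ascent.*

These bounds are standard [Hart and Mas-Colell, 2000; Cesa-Bianchi and Lugosi, 2006], and Appendix A recalls their proofs. Chen et al. use steps $t^{-1/2}$ and quote the $O(T^{-1/2})$ average regret bound of Zinkevich [2003], which concerns projected gradient ascent. That learner, or any other satisfying (6) and (7), may be used instead.

### 4.4 Test-Time Strategy

The oracle $\mathcal O_l(s,b)$ of Chen et al. is a weighted sum, over samples and iterations, of a first move followed by the next oracle. Such a sum of complete strategies is a lottery. Explicitly, $\mathcal O_l(s,b)=(\sigma_{l,s,b},\tau_{l,s,b})$ is the profile in which each player independently does the following.

1. Privately draw $k\sim w(b)$ and a uniform $t\in\{1,\dots,T\}$.
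2. Play iterate $t$ of run $(l,s,k)$, namely $x^t_\lambda$ or $y^t$.
3. After observing $(a_1,a_2,s')$, continue with one's own part of $\mathcal O_{l+1}(s',\beta^t(a_1))$.

At a history $h^l$, the test-time procedure computes a belief $b(h^l)$ by updating along the history, and returns $\mathcal O_l(s^l,b(h^l))$. The guarantee does not depend on how that belief is computed.

**Theorem 4.2.** *For every round $l$, state $s$ and belief $b$, the oracle's profile in $\Gamma_l(s,b)$ satisfies*
$$\operatorname{gap}\big(\mathcal O_l(s,b)\big)\le (L-l)\,(dU+cT^{-1/2}).$$
*Hence at every history, on or off the path of play, neither player can improve on the returned profile by more than $\epsilon=L(dU+cT^{-1/2})$ under the belief $b(h^l)$. This error tends to zero, uniformly over histories, as $T\to\infty$ and $d\to0$.*

The proof is in Appendix B.

The profiles returned at different histories need not be continuations of one profile. To obtain a single profile, fix $\xi\in(0,1]$ and train *with trembles*: replace each proposal $z$ of a learner by $(1-\xi)z+\xi\cdot\mathrm{uniform}$, and use the results as $x^t_\lambda$ and $y^t$ throughout. Discard types of prior probability zero, and let $p_{\min}=\min_\lambda p^0_\lambda$. Let $\rho$ be the least positive transition probability.

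**Corollary 4.3.** *Train with trembles, and let $\pi$ be the behavioral form of $\mathcal O_0(s^0,p^0)$, where $s^0$ is the observed initial state. With its Bayes beliefs, $\pi$ is an $\epsilon'$-PBE of the original game, where*
$$\epsilon'=\frac{\epsilon}{p_{\min}}\left(\frac{|\mathcal A_1||\mathcal A_2|}{\rho\,\xi^2}\right)^{L-1}+LU\xi .$$
*The bound holds for each type separately. If $\epsilon\le1$ and $\xi=\epsilon^{1/(2L-1)}$, then $\epsilon'=O(\epsilon^{1/(2L-1)})$ for a fixed game. With this choice, every limit point of the profiles and beliefs as $T\to\infty$ and $d\to0$ is a PBE.*

The proof is in Appendix C.

## 5 Counterexamples

There are two natural ways to extract a single profile without trembles. The *re-querying profile*, which is Algorithm 2 of Chen et al., makes a new query at every history and plays one move from the answer. Alternatively, one can query once at the root and follow that answer to the end. Neither satisfies the claimed $\epsilon$-PBE bound.

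### 5.1 Querying in Every Round

#### Game Setting

Let $\Lambda=\mathcal A_1=\mathcal A_2=\{1,2\}$, $L=2$ and $\gamma=1$, with a uniform prior. The state records only the round. In round 0, player 1 receives $\frac14$ if $a_1=\lambda$. In round 1, player 2 guesses the type, and player 1 receives $-1$ if $a_2=\lambda$. All other payoffs are zero.

Take $K$ even and use the equally spaced samples $b_k=(q_k,1-q_k)$ with $q_k=(2k-1)/(2K)$. Then $d=1/K$. For local weights, restrict (2) to the samples within distance $d$.

In the guessing round at sample $k$, player 2's learner receives the constant vector $(q_k,1-q_k)$. By (7), her average probability of the inferior guess is at most $r_2/|2q_k-1|$. Thus, as $T\to\infty$,
$$\Pr[\text{guess 1 at sample }k]\longrightarrow\mathbf 1[q_k>\tfrac12].\tag{8}$$
The last iterates of both learners in Lemma 4.1 have the same limit. We use nothing else about training, so the next result applies to any learner satisfying (8). Below, $o(1)$ refers to $T\to\infty$ with $K$ fixed.

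#### Results

**Proposition 5.1.** *Let $K$ be any positive even integer.*

*(a) With the local weights, some player can gain at least $\frac1{16}-o(1)$ by deviating from the re-querying profile at the root. This holds whatever policy is learned for round 0.*

*(b) With the global weights (2), player 2 can gain at least $\frac{\kappa}{24}-o(1)$ in the game consisting of the guessing round alone, with prior $(\frac23,\frac13)$.*

The claimed error tends to $LU/K$, so both parts contradict it for large $K$.

*Proof.* (a) A belief $(q,1-q)$ with $q\ne\frac12$ uses only samples on its own side of $\frac12$. The uniform belief uses the two middle samples with equal weight. Let $g_a$ be the probability of guess 1 after player 1 plays $a$ in round 0. By (8), each $g_a$ is within $o(1)$ of $\{0,\frac12,1\}$, whichever belief is computed. Hence $\delta=g_1-g_2$ satisfies $|\delta-\frac14|\ge\frac14-o(1)$.

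Player 1 earns $\frac14-\frac{1+\delta}2$ by always playing his type, and $-\frac{1-\delta}2$ by always playing the other action. The larger of these is
$$-\tfrac38+\tfrac12\left|\delta-\tfrac14\right|.$$
If player 2 instead uses $(g_1,g_2)=(\frac14,0)$, then type 1 earns $0$ and type 2 earns $-\frac34$, whatever they do. She therefore holds player 1 to $-\frac38$. By (1), the gap is at least $\frac18-o(1)$, and one player can gain at least half of it.

(b) The unnormalized weights lie in $[\frac14,\frac1\kappa]$. The samples with $q_k<\frac12$ therefore carry at least a fraction $\kappa/8$ of the total weight. By (8), player 2 guesses 2 with probability at least $\kappa/8-o(1)$. That guess is worse than guess 1 by $\frac13$. ∎

In (a), optimal play requires $g_1-g_2=\frac14$, so that neither type prefers one opening action. A guess that is optimal for the current belief need not meet this requirement. The last corollary in the appendix of Chen et al. passes from the oracle to the history-based strategy without proof, and the example shows that this step fails.

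### 5.2 Querying Once

#### Game Setting

Keep the two-round game, the samples and the local weights. Change the prior to $(\frac23,\frac13)$ and the round-0 payoff to $2\cdot\mathbf 1[a_1=1]$. Train with regret matching.

#### Results

**Proposition 5.2.** *Under $\mathcal O_0(s^0,p^0)$, there is a history of positive probability at which player 2 can gain at least $\frac16-o(1)$.*

*Proof.* Continuation values lie in $[-1,0]$, so action 1 is strictly better for both types in every round-0 iteration. Both types therefore play uniformly at $t=1$ and play action 1 for all $t\ge2$. Action 2 occurs with probability $1/(2T)$, and the true posterior after it equals the prior.

Player 2 moves uniformly in every round-0 iteration, so the history is independent of her draw $t$. With probability $1-1/T$ she has drawn $t\ge2$, in which case $\beta^t(2)$ is uniform. She then guesses 2 with probability $\frac12+o(1)$, and this guess costs her $\frac13$. ∎

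## 6 Discussion and Conclusion

The oracle guarantee for TISP follows from two inequalities against the stored value vectors. It depends on each player continuing from the belief of the iterate that player drew. Re-querying discards this information and can remain exploitable by a constant as the claimed error tends to zero. Following one oracle profile trained with trembles restores convergence to PBE. We do not know whether a comparably simple variant gives a single profile with the original error $L(dU+cT^{-1/2})$ at every history.

## Appendix A: Regret Bounds

*Proof of Lemma 4.1.* A learner with $n$ actions plays $z^t$ and receives $f^t$, whose entries lie in an interval of length $U$. Put $D^t(a)=f^t(a)-z^t\cdot f^t$ and $R^t=\sum_{j\le t}D^j$. Then $z^t\cdot D^t=0$ and $|D^t(a)|\le U$. The average regret is $\max_aR^T(a)/T$.

Under regret matching, $(R^{t-1})^+\cdot D^t=0$. Hence
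$$\|(R^t)^+\|_2^2\le\|(R^{t-1})^++D^t\|_2^2\le\|(R^{t-1})^+\|_2^2+nU^2,$$
which gives $R^T(a)\le U\sqrt{nT}$.

Under gradient ascent, $z^t=\operatorname{softmax}(\eta R^{t-1})$. Hoeffding's lemma states that $\mathbb E e^{\eta X}\le e^{\eta^2U^2/8}$ for a mean-zero variable $X$ confined to an interval of length $U$. So $\Phi_t=\sum_ae^{\eta R^t(a)}$ satisfies
$$\Phi_t/\Phi_{t-1}=\sum_az^t(a)e^{\eta D^t(a)}\le e^{\eta^2U^2/8}.$$
Since $\Phi_0=n$ and $\eta=T^{-1/2}$, we get $R^T(a)\le(\ln n+U^2/8)\sqrt T$. ∎

## Appendix B: Proof of the Main Theorem

We show that, for all $l,s,b$ and all behavioral strategies $\pi_1,\pi_2$,
$$J^\lambda(\pi_1,\tau_{l,s,b})\le V_l^\lambda(s,b)+(L-l)\,r_1\quad\text{for every }\lambda,\tag{9}$$
$$b\cdot J(\sigma_{l,s,b},\pi_2)\ge b\cdot V_l(s,b)-(L-l)(r_2+dU).\tag{10}$$
Averaging (9) under $b$ and subtracting (10) gives Theorem 4.2.

At $l=L$, both sides of each inequality are zero. Suppose they hold at $l+1$, and put $n=L-l-1$. Fix $k$ with $w_k(b)>0$, and let $\sigma_k,\tau_k$ be the oracle strategies conditioned on first drawing $k$. The draws are private, so the opponent's first move does not depend on them.

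**Proof of (9).** Let $x$ be the first mixed action of type $\lambda$ under $\pi_1$. Given $t$ and the outcome $(a_1,a_2,s')$, player 2 continues with $\tau_{l+1,s',\beta^t(a_1)}$. The induction hypothesis and (4), followed by (6), give
$$J^\lambda(\pi_1,\tau_k)\le\mathbb E_t\,Q^t_\lambda(x,y^t)+nr_1\le v^\lambda_k+(n+1)r_1.$$
Averaging over $k\sim w(b)$ proves (9).

**Proof of (10).** Let $y$ be the first mixed action of $\pi_2$, and suppose for now that the type is drawn from $b_k$. Condition on $t$ and an outcome $(a_1,a_2,s')$ of positive probability. Since $y$ and $P$ do not depend on the type, its conditional law is $\beta^t(a_1)$. This is exactly the belief from which player 1 continues. The induction hypothesis and (4), followed by (7), give
$$\begin{aligned}b_k\cdot J(\sigma_k,\pi_2)&\ge\mathbb E_t\sum_\lambda b_{k,\lambda}\,Q^t_\lambda(x^t_\lambda,y)-n(r_2+dU)\\&\ge b_k\cdot v_k-r_2-n(r_2+dU).\end{aligned}$$
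The entries of $J(\sigma_k,\pi_2)-v_k$ lie in $[-U,U]$, and $\|b-b_k\|_1\le d$. Replacing $b_k$ by $b$ therefore costs at most $dU$:
$$b\cdot\big(J(\sigma_k,\pi_2)-v_k\big)\ge-(n+1)(r_2+dU).$$
Averaging over $k\sim w(b)$ proves (10). ∎

Locality was used only in replacing $b_k$ by $b$. For arbitrary weights, including (2), the same proof gives the theorem with $d$ replaced by $\sup_b\sum_kw_k(b)\|b-b_k\|_1$.

## Appendix C: Proof of the Single-Profile Guarantee

Call a mixed action *restricted* if it has the form $(1-\xi)z+\xi\cdot\mathrm{uniform}$. Call a behavioral strategy restricted if all its moves are. The moves of $\pi$ are averages of restricted iterates, so $\pi$ is restricted.

With trembles, the regret against a restricted action is $1-\xi$ times the learner's regret against the corresponding $z$. Thus (6) and (7) hold for restricted $x,y$, and Appendix B applies unchanged to restricted $\pi_1,\pi_2$. No restricted deviation from $\pi$ gains more than $\epsilon$ at the root.

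Put $m=\rho\xi^2/(|\mathcal A_1||\mathcal A_2|)$. Given $s^0$, every pair consisting of a type and a history $h^l$ from $s^0$, with $l<L$, has probability at least $p_{\min}m^{L-1}$. Suppose that player 2, or one type of player 1, gains $G>0$ conditionally on $h^l$ through a restricted deviation. Deviating only from that point onward gains at least $p_{\min}m^{L-1}G$ at the root. Hence
$$G\le\frac{\epsilon}{p_{\min}m^{L-1}}.$$

Any deviation becomes restricted if each move is replaced by a uniform one with probability $\xi$. The two plays can be coupled to agree with probability at least $1-L\xi$, so their payoffs differ by at most $LU\xi$. This proves the formula for $\epsilon'$. Substituting $\xi=\epsilon^{1/(2L-1)}$ gives the stated rate.

Finally, profiles and belief systems range over a compact set, and conditional payoffs are continuous in them. As $\epsilon'\to0$, no profitable deviation remains at any history in a limit point. Its beliefs are limits of the Bayes beliefs of fully mixed profiles converging to its strategies. It is therefore, by definition, a sequential equilibrium [Kreps and Wilson, 1982], and in particular a PBE. ∎
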